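# Excluding unobserved causes of small range by higher-order purity

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of states that an unobserved variable $Z$ needs in order to make two observed variables $X$ and $Y$ conditionally independent. Janzing et al. showed that about $\log_2|\mathcal X|$ states are needed if $P(Y|X)$ is pairwise pure. We prove that more than $1.6\,k^2\log|\mathcal X|/\log k$ states are needed if $P(Y|X)$ is $k$-wise pure, provided that $k$ and $\log|\mathcal X|/\log k$ exceed an absolute constant. The problem is equivalent to bounding the size of cover-free families. There, our result improves the asymptotic bound of D'yachkov and Rykov (1982) by a factor of $3.2$. The proof turns optimal partial covers of the supports of $P(Z|x)$ into vectors with small inner products.

## 1 Introduction

A dependence between two observed variables $X$ and $Y$ may be carried entirely by a third variable $Z$, which can be a common cause or a mediator. If $Z$ is unobserved and unrestricted, the statement $X\perp\!\!\!\perp Y\,|\,Z$ cannot be refuted, since $Z$ could be a copy of $X$. It becomes refutable when the range $\mathcal Z$ of $Z$ is small compared to the range $\mathcal X$ of $X$. In genetics, for instance, $X$ may list many markers, and one asks whether a few unobserved loci can account for their association with a phenotype $Y$.

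For finite variables, the smallest possible $|\mathcal Z|$ is the nonnegative rank of the matrix $P(X,Y)$. Kocaoglu et al. [2018] and Zjawin et al. [2021] use this connection for causal inference. Janzing et al. [2011] gave a criterion based on a qualitative property of $P(Y|X)$ called purity. By their Theorem 1, pairwise purity and $X\perp\!\!\!\perp Y\,|\,Z$ imply
$$|\mathcal X|\le\binom{|\mathcal Z|}{\lfloor|\mathcal Z|/2\rfloor},\qquad(1)$$
so that $|\mathcal Z|\ge(1+o(1))\log_2|\mathcal X|$. They also defined $k$-wise purity, and showed that it forces the distributions $P(Y|x)$ to span at least $k$ dimensions.

We will see that the exact analogue of (1) for $k$-wise purity is given by cover-free families, also called superimposed codes [Kautz and Singleton, 1964, Erdős et al., 1985]. The best results on these families that we know of translate into two bounds. The first is
$$|\mathcal Z|\ge\min\{|\mathcal X|,\,k^2\}.\qquad(2)$$
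This is the Erdős–Frankl–Füredi conjecture, proved asymptotically by Huang and Liu [2026] and in full by Hu and Zhang [2026]. The second is
$$|\mathcal Z|\ge\Big(\frac12-o(1)\Big)\frac{k^2\log|\mathcal X|}{\log k},\qquad(3)$$
where first $|\mathcal X|$ and then $k$ tends to infinity [D'yachkov and Rykov, 1982]. Ruszinkó [1994] and Füredi [1996] found simpler proofs with smaller constants. To our knowledge the constant $1/2$ has not been improved; see [D'yachkov et al., 2014, Wengiel, 2026] for later accounts of the problem.

Our main result, Theorem 3, replaces $1/2$ by $1.6$. It holds uniformly for $k\ge C$ and $|\mathcal X|\ge k^C$, where $C$ is an absolute constant. Theorem 2 is a fully explicit version whose constant approaches $1.448\ldots$. It already applies when $|\mathcal X|$ is a large constant times $k^2$, where it goes beyond (2).

Section 2 relates purity to cover-free families. Section 3 constructs the vectors on which both bounds rest, and Section 4 derives the bounds. Section 5 compares them with other criteria, and Section 6 says what remains open.

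## 2 From purity to set systems: cover-free supports

Throughout, $k\ge2$ and $|\mathcal X|\ge k$, the range $\mathcal Z$ is finite, and logarithms are natural. We assume that $P(Y|X)$ has a density or mass function $p(y|x)$. We read $X\perp\!\!\!\perp Y\,|\,Z$ as
$$p(y|x)=\sum_{z\in\mathcal Z}p(y|z)\,p(z|x)\quad\text{for all }x,y.\qquad(4)$$

**Definition 1 (purity [Janzing et al., 2011])**
*$P(Y|X)$ is $k$-wise pure if the following holds. Whenever $x_1,\dots,x_k$ are distinct and $\lambda_1,\dots,\lambda_k$ are real numbers with sum $1$, at least one of them negative, the function $\sum_j\lambda_j\,p(\cdot|x_j)$ takes a negative value.*

**Definition 2 (cover-free families)**
*A family $(A_x)_{x\in\mathcal X}$ of nonempty sets is $r$-cover-free if no $A_x$ lies in the union of at most $r$ sets $A_{x'}$ with $x'\ne x$. We write $m_k(t)$ for the largest size of a $(k-1)$-cover-free family of subsets of a $t$-element set.*

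The next lemma is a direct extension of Lemmas 2 and 8 of Janzing et al. [2011].

**Lemma 1 (supports)**
*Let $A_x:=\{z: p(z|x)>0\}$.*

*(i) If $P(Y|X)$ is $k$-wise pure and $X\perp\!\!\!\perp Y\,|\,Z$, then $(A_x)$ is $(k-1)$-cover-free.*

*(ii) If $(A_x)$ is $(k-1)$-cover-free, then $P(Z|X)$ is $k$-wise pure.*

Proof: (i) Otherwise, since $|\mathcal X|\ge k$, there are distinct $x_1,\dots,x_k$ with $A_{x_1}\subseteq A_{x_2}\cup\dots\cup A_{x_k}$. Put $\lambda_1=-\delta$ and $\lambda_j=(1+\delta)/(k-1)$ for $j\ge2$. As $\mathcal Z$ is finite, a small $\delta>0$ gives $\sum_j\lambda_jp(z|x_j)\ge0$ for all $z$. By (4), $\sum_j\lambda_jp(y|x_j)\ge0$ for all $y$, which contradicts purity.

(ii) If, say, $\lambda_1<0$, evaluate $\sum_j\lambda_jp(\cdot|x_j)$ at a point of $A_{x_1}$ outside $A_{x_2}\cup\dots\cup A_{x_k}$. $\square$

**Theorem 1 (exact threshold)**
*If $P(Y|X)$ is $k$-wise pure and $X\perp\!\!\!\perp Y\,|\,Z$, then $|\mathcal X|\le m_k(|\mathcal Z|)$. Conversely, whenever $k\le n\le m_k(t)$, such variables exist with $|\mathcal X|=n$ and $|\mathcal Z|\le t$.*

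Proof: The first statement is Lemma 1(i). For the second, take a $(k-1)$-cover-free family of $n$ subsets $A_x$ of a $t$-element set. Let $P(Z|x)$ be uniform on $A_x$, put $Y=Z$, and apply Lemma 1(ii). $\square$

By Sperner's theorem, the case $k=2$ is (1). Thus (1) is optimal under pairwise purity alone, and the task for general $k$ is to bound $m_k(t)$.

## 3 From set systems to vectors: optimal partial covers

In this section, $(A_x)_{x\in\mathcal X}$ is a $(k-1)$-cover-free family of $n\ge2$ subsets of a set $\mathcal Z$ of size $t$. We split
$$k-1=q+h,\qquad q\ge1,\quad h\ge2.$$
We use $q$ other sets to cover each $A_x$ as well as possible, and keep $h$ sets in reserve.

The quality of a partial cover will not be the number of covered points. Instead, a point earns a further, diminishing reward each time it is covered again. Potentials of this kind were used by Filmus and Ward [2012] in local search algorithms for maximum coverage. Here we choose the rewards so that optimality becomes a bound on inner products.

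**Definition 3 (admissible weights)**
*Let $\rho\ge0$. A sequence $b_1\ge b_2\ge\dots>0$ is $\rho$-admissible if*
$$c\,b_c^2\le2b_{c+1}+2\rho\,b_{c+1}^2\qquad\text{for all }c\ge1.\qquad(5)$$

**Lemma 2 (embedding)**
*Let $(b_c)$ be $\rho$-admissible. There are sets $U_x$ and vectors $v_x\in[0,b_1]^{\mathcal Z}$ with the following properties.*

*(i) $U_x=A_x\setminus(A_{x_1}\cup\dots\cup A_{x_q})$ for some $x_1,\dots,x_q\ne x$, and $v_x(z)=b_1$ for all $z\in U_x$.*

*(ii) For all $x\ne x'$,*
$$q\,\langle v_x,v_{x'}\rangle\le\Lambda_x+\Lambda_{x'},\qquad\text{where }\ \Lambda_x:=\sum_{z\notin U_x}\big(v_x(z)+\rho\,v_x(z)^2\big).\qquad(6)$$

Proof: Fix $x$. For a tuple $(x_1,\dots,x_q)$ of indices different from $x$, with repetitions allowed, let $c(z)$ be the number of $j$ with $z\in A_{x_j}$. Choose a tuple that maximizes
$$\Phi:=\sum_{z\in A_x}\ \sum_{i=1}^{c(z)}b_i^2 .$$
Put $U_x:=\{z\in A_x:c(z)=0\}$. Put $v_x(z):=b_{c(z)+1}$ for $z\in A_x$, and $v_x(z):=0$ otherwise. Then (i) holds.

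Let $x'\neq x$ and $1\le j\le q$. Deleting the entry $x_j$ lowers $\Phi$ by $\sum_{z\in A_x\cap A_{x_j}}b_{c(z)}^2$. Inserting $x'$ in its place then raises $\Phi$ by at least $\sum_{z\in A_x\cap A_{x'}}b_{c(z)+1}^2$, because the deletion has increased no count and $(b_c)$ is nonincreasing. By maximality,
$$\sum_{z\in A_x\cap A_{x'}}v_x(z)^2\le\sum_{z\in A_x\cap A_{x_j}}b_{c(z)}^2 .$$
Summing over $j$ and using (5) gives
$$q\sum_{z\in A_x\cap A_{x'}}v_x(z)^2\le\sum_{z\in A_x\setminus U_x}c(z)\,b_{c(z)}^2\le2\Lambda_x .$$
The same holds with $x$ and $x'$ exchanged. The product $v_x(z)v_{x'}(z)$ vanishes outside $A_x\cap A_{x'}$ and is at most $\frac12\big(v_x(z)^2+v_{x'}(z)^2\big)$. This proves (6). $\square$

Each point of $U_x\cap U_{x'}$ adds $qb_1^2$ to the left side of (6) and nothing to the right side. We therefore want $b_1$ to be large, and we want many sets $U_x$ to share many points. The next two lemmas provide this.

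**Lemma 3 (two admissible sequences)**
*(i) There is a $0$-admissible sequence with $b_1=\beta:=2/\sigma$, where $\sigma:=\prod_{j\ge1}j^{2^{-j}}$.*

*(ii) There is a $\frac16$-admissible sequence with $b_1^2=1.76$.*

The number $\sigma=1.66168\ldots$ is Somos' quadratic recurrence constant [Finch, 2003]. Hence $\beta=1.203\ldots$ and $\beta^2=1.448\ldots$.

Proof: (i) The sequence $b_c:=2\prod_{j\ge0}(c+j)^{-2^{-j-1}}$ is positive and decreasing. It satisfies $c\,b_c^2=2b_{c+1}$ and $b_1=2/\sigma$.

(ii) Take $b_c:=6/(3c+2)$ for $c\ge6$, so that $b_6=0.3$. For these $c$, condition (5) reads $c(3c+5)^2\le(c+2)(3c+2)^2$, and the right side exceeds the left by $3c+8$. The table gives the remaining values and checks (5) for them.

| $c$ | $b_c$ | $c\,b_c^2$ is at most | $2b_{c+1}+b_{c+1}^2/3$ is at least |
|---|---|---|---|
| 1 | $\sqrt{1.76}$ | 1.7600 | 1.7602 |
| 2 | 0.779 | 1.2137 | 1.2150 |
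| 3 | 0.556 | 0.9275 | 0.9284 |
| 4 | 0.433 | 0.7500 | 0.7517 |
| 5 | 0.3549 | 0.6298 | 0.6300 |

$\square$

The cover-free property enters only through the following lemma. Its first half is the classical counting of subsets that lie in just one member [Erdős et al., 1985, Füredi, 1996].

**Lemma 4 (common uncovered points)**
*Let the sets $U_x$ be as in Lemma 2, and let $s\ge1$ be an integer with $t\le2sk^2$. Suppose that every $s$-element subset of $\mathcal Z$ lies in $U_x$ for at most $N$ indices $x$. Then*
$$n\le(4k)^{s+1}+N\,(11k^2/h)^s .$$

Proof: Put $l:=\lceil s/2\rceil$, and call $x$ small if $|U_x|\le hl$.

For small $x$, split $U_x$ into at most $h$ parts of size at most $l$. If every part were contained in some $A_{x'}$ with $x'\ne x$, then $A_x$ would be covered by at most $q+h=k-1$ other sets. So some part lies in $A_x$ and in no other member, and this part determines $x$. The number of small indices is therefore at most
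$$\sum_{i\le l}\binom{2sk^2}{i}\le\Big(\frac{2esk^2}{l}\Big)^{l}\le(4ek^2)^l\le(4k)^{s+1}.$$

If $x$ is not small, then $|U_x|>hl\ge s$, so $U_x$ has at least $\binom{hl}{s}\ge(h/2)^s$ subsets of size $s$. The set $\mathcal Z$ has $\binom ts\le(2ek^2)^s$ such subsets. By double counting, at most $N(4ek^2/h)^s$ indices are not small, and $4e<11$. $\square$

## 4 Excluding latent variables: bounds on the range

We first take $\rho=0$ and bound $N$ by the second moment argument of Johnson [1962].

**Theorem 2 (explicit bound)**
*Let $0<\varepsilon<1$ and $k\ge8/\varepsilon$, and let $s\ge1$ be an integer. If $P(Y|X)$ is $k$-wise pure and $|\mathcal X|\ge(44k/\varepsilon)^{s+1}$, then every $Z$ with $X\perp\!\!\!\perp Y\,|\,Z$ satisfies*
$$|\mathcal Z|>(1-\varepsilon)^2\beta^2\,s\,k^2,\qquad\beta^2=1.448\ldots$$

Proof: Suppose that $t:=|\mathcal Z|\le(1-\varepsilon)^2\beta^2sk^2$. By Lemma 1, the supports form a $(k-1)$-cover-free family of size $n=|\mathcal X|$. Put $h:=\lceil\varepsilon k/4\rceil$ and $q:=k-1-h$. Since $\varepsilon k\ge8$, we have $h\ge2$ and $q\ge(1-\varepsilon/2)k$. Apply Lemma 2 with the sequence of Lemma 3(i).

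Fix an $s$-element set $S\subseteq\mathcal Z$. Let $I:=\{x:S\subseteq U_x\}$ and $N:=|I|$. We claim that $N\le2k/\varepsilon$, and may assume $N\ge2$.

Put $V:=\sum_{x\in I}v_x$. Since $v_x=\beta$ on $S$, and $v_x^2\le\beta v_x$ everywhere, the sum over ordered pairs of distinct indices in $I$ satisfies
$$\sum_{x\ne x'}\langle v_x,v_{x'}\rangle\ge sN(N-1)\beta^2+\sum_{z\notin S}\big(V(z)^2-\beta V(z)\big).$$
By (6), the same sum is at most $\frac{2(N-1)}{q}\sum_{z\notin S}V(z)$. Hence
$$s(N-1)^2\beta^2\le\sum_{z\notin S}V(z)\Big(\beta+\frac{2(N-1)}q-V(z)\Big)\le t\Big(\frac\beta2+\frac{N-1}{q}\Big)^2 .$$
Taking square roots and dividing by $(N-1)\sqrt t$ gives
$$\frac{\beta}{2(N-1)}\ge\beta\sqrt{\frac st}-\frac1q\ge\frac1{(1-\varepsilon)k}-\frac1{(1-\varepsilon/2)k}\ge\frac{\varepsilon}{2k}.$$
So $N\le1+\beta k/\varepsilon\le2k/\varepsilon$, as claimed.

Since $t\le2sk^2$, Lemma 4 now yields
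$$n\le(4k)^{s+1}+\frac{2k}{\varepsilon}\Big(\frac{44k}{\varepsilon}\Big)^s<\Big(\frac{44k}{\varepsilon}\Big)^{s+1},$$
a contradiction. $\square$

A positive $\rho$ allows a larger $b_1$, so fewer common points are needed. In exchange, $N$ has to be bounded by the size of a spherical code. Let $M(d,\alpha)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise inner products at most $\alpha$.

The next lemma is the bound of Kabatiansky and Levenshtein [1978] for nearly right angles. We include a proof because $\alpha$ must be allowed to vary with $d$. It uses the spectral form of the linear programming method [Barg and Nogin, 2006].

**Lemma 5 (spherical codes)**
*If $\alpha\to0^+$ and $\alpha^2d\to\infty$, then $\log M(d,\alpha)\le\big(\frac12+o(1)\big)\,\alpha^2d\,\log(1/\alpha)$.*

Proof: Let $\varphi_0,\varphi_1,\dots$ be the orthonormal Gegenbauer polynomials of the unit sphere in $\mathbb R^d$, with $\varphi_l(1)>0$. We use two standard facts. First,
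$$\xi\,\varphi_l(\xi)=a_{l+1}\varphi_{l+1}(\xi)+a_l\varphi_{l-1}(\xi),\qquad a_l=\sqrt{\frac{l(l+d-3)}{(2l+d-2)(2l+d-4)}},\quad a_0=0 .$$
Second, for any unit vectors $e_1,\dots,e_M$, the matrix $\big(\varphi_l(\langle e_i,e_{i'}\rangle)\big)_{i,i'}$ is positive semidefinite [Schoenberg, 1942].

Fix $\delta>0$ and an integer $L$ with $(1+\delta)L/(L+1)>1+\delta/2$. Put $j:=\lceil(1+\delta)^2\alpha^2d/4\rceil$ and $J:=j+L$. Then $j\to\infty$ and $j/d\to0$, so $a_l=(1+\delta+o(1))\,\alpha/2$ for $j\le l\le J$.

Let $\mu$ be the largest eigenvalue of the symmetric tridiagonal matrix, indexed by $0,\dots,J$, with zero diagonal and off-diagonal entries $a_1,\dots,a_J$. Testing with the indicator vector of $\{j,\dots,J\}$ shows that eventually
$$\mu\ge\frac{2(a_{j+1}+\dots+a_J)}{L+1}\ge\Big(1+\frac\delta2\Big)\alpha .$$
By the Perron–Frobenius theorem, $\mu$ has a nonnegative eigenvector $(g_0,\dots,g_J)$. Put $g:=\sum_lg_l\varphi_l$. Then $g(1)>0$, and the recurrence gives
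$$(\xi-\alpha)\,g(\xi)^2=(\mu-\alpha)\,g(\xi)^2+a_{J+1}g_J\,\varphi_{J+1}(\xi)\,g(\xi).\qquad(7)$$

Let $e_1,\dots,e_M$ be unit vectors with pairwise inner products at most $\alpha$, and let $G_{ii'}:=g(\langle e_i,e_{i'}\rangle)$. Sum (7) over $\xi=\langle e_i,e_{i'}\rangle$ for all $i,i'$. On the left only the diagonal terms can be positive, so the sum is at most $Mg(1)^2$. The last term on the right has a nonnegative sum, because a product of two positive semidefinite matrices has nonnegative trace. Thus
$$(\mu-\alpha)\operatorname{tr}(G^2)\le Mg(1)^2 .$$

The rows of $G$ are evaluations of polynomials of degree at most $J$ in $d$ variables. So $G$ has rank at most $D:=\binom{d+J}{J}$, and
$$\operatorname{tr}(G^2)\ge(\operatorname{tr}G)^2/D=M^2g(1)^2/D .$$
It follows that $M\le D/(\mu-\alpha)\le2D/(\delta\alpha)$. Therefore
$$\log M\le J\log\frac{e(d+J)}{J}+\log\frac2{\delta\alpha}=\Big(\frac{(1+\delta)^2}{2}+o(1)\Big)\alpha^2d\log\frac1\alpha .$$
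As $\delta$ was arbitrary, the lemma follows. $\square$

**Theorem 3 (main result)**
*There is an absolute constant $C\ge2$ such that the following hold for all $k\ge C$.*

*(i) If $t\ge Ck^2$, then*
$$\log m_k(t)\le0.624\;\frac{t\log k}{k^2}.$$

*(ii) If $P(Y|X)$ is $k$-wise pure and $k^C\le|\mathcal X|<\infty$, then every $Z$ with $X\perp\!\!\!\perp Y\,|\,Z$ satisfies*
$$|\mathcal Z|>1.6\;\frac{k^2\log|\mathcal X|}{\log k}.$$

Proof: (i) Take $\rho=1/6$ and the sequence of Lemma 3(ii), so that
$$\frac1{b_1^2}+2\rho^2=\frac1{1.76}+\frac1{18}<0.6238 .$$
If (i) failed for every $C$, there would be a sequence of counterexamples with $k\to\infty$ and $\tau:=t/k^2\to\infty$. It therefore suffices to show that, along any sequence with these limits, $(k-1)$-cover-free families of $n\ge2$ sets on $t$ points satisfy
$$\log n\le\big(b_1^{-2}+2\rho^2+o(1)\big)\,\tau\log k .\qquad(8)$$

Put
$$h:=\Big\lceil\frac k{\log k}\Big\rceil,\qquad q:=k-1-h,\qquad\theta:=\frac1{q-2\rho},\qquad s:=\Big\lceil\frac{\theta t/q+1}{b_1^2}\Big\rceil .$$
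Then $q=(1-o(1))k$ and $s=(b_1^{-2}+o(1))\tau$. Also $t\le2sk^2$, because $\theta/q\ge k^{-2}$ and $b_1^2<2$. Apply Lemma 2, fix an $s$-element set $S\subseteq\mathcal Z$, and let $I:=\{x:S\subseteq U_x\}$.

We first center the vectors. For $x\in I$, let $u_x$ be $v_x$ with its coordinates in $S$ replaced by zero. Let $\mathbf 1\in\mathbb R^t$ be the all-ones vector. For distinct $x,x'\in I$, inequality (6) gives
$$s\,b_1^2+\langle u_x,u_{x'}\rangle\le\frac1q\langle u_x+u_{x'},\mathbf 1\rangle+\frac\rho q\big(\|u_x\|^2+\|u_{x'}\|^2\big).$$
Substitute $u_x=w_x+\theta\mathbf 1$. Since $q\theta=1+2\rho\theta$, the terms in $\langle w_x+w_{x'},\mathbf 1\rangle$ cancel, and we are left with
$$\langle w_x,w_{x'}\rangle\le\frac\rho q\big(\|w_x\|^2+\|w_{x'}\|^2\big)+\frac{\theta t}{q}-s\,b_1^2 .$$
By the choice of $s$, the last two terms add up to at most $-1$. The vectors $\tilde w_x:=(w_x,1)\in\mathbb R^{t+1}$ thus satisfy
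$$\langle\tilde w_x,\tilde w_{x'}\rangle\le\frac\rho q\big(\|\tilde w_x\|^2+\|\tilde w_{x'}\|^2\big).\qquad(9)$$

Next we normalize them. The entries of $w_x$ lie in $[-\theta,b_1]$, so $1\le\|\tilde w_x\|^2\le1+2t$ for large $k$. Group the indices $x\in I$ by the value of $\lfloor k\log\|\tilde w_x\|\rfloor$. There are at most $1+k\log(1+2t)$ groups, and the logarithm of this number is $o(\tau\log k)$.

Within a group, the norms differ by a factor of at most $e^{1/k}$. By (9), the unit vectors $\tilde w_x/\|\tilde w_x\|$ of one group have pairwise inner products at most
$$\alpha:=\frac\rho q\big(e^{1/k}+e^{-1/k}\big)=\frac{2\rho+o(1)}{k}.$$
In particular they are distinct. Since $\alpha^2(t+1)=(4\rho^2+o(1))\tau\to\infty$, Lemma 5 applies to each group. We obtain $|I|\le N$ for a number $N\ge1$ that does not depend on $S$ and satisfies
$$\log N\le\big(2\rho^2+o(1)\big)\,\tau\log k .$$

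Finally, Lemma 4 gives $n\le(4k)^{s+1}+N(11k\log k)^s$. As $s\to\infty$, this implies
$$\log n\le\log N+(1+o(1))\,s\log k,$$
which proves (8).

(ii) Put $n:=|\mathcal X|$ and $t:=\lfloor1.6\,k^2\log n/\log k\rfloor$. Then $t\ge1.6\,Ck^2-1\ge Ck^2$. If $|\mathcal Z|\le t$, then $n\le m_k(t)$ by Theorem 1 and the monotonicity of $m_k$. Part (i) then gives
$$\log n\le0.624\cdot1.6\,\log n=0.9984\,\log n,$$
which is false. $\square$

## 5 Comparison with other criteria

### 5.1 Bounds for cover-free families

The rate of $(k-1)$-cover-free families is $R_k:=\limsup_{t\to\infty}t^{-1}\log m_k(t)$. The theorem of D'yachkov and Rykov [1982] behind (3) states that $R_k\le(2+o(1))\log k/k^2$. Theorem 3(i) gives
$$R_k\le0.624\,\frac{\log k}{k^2}\qquad\text{for all }k\ge C .$$

Hu and Zhang [2026] proved that $m_k(t)\le t$ for $t<k^2$, which together with Theorem 1 gives (2). Their bound is attained by affine planes when $k$ is a prime power, but it stops growing at $|\mathcal X|=k^2$. Theorem 2 with $s=1$ and $\varepsilon=1/400$ gives $|\mathcal Z|>1.44\,k^2$ as soon as $k$ and $|\mathcal X|/k^2$ exceed absolute constants. Each further factor $44k/\varepsilon$ in $|\mathcal X|$ adds another $1.44\,k^2$ states.

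### 5.2 The dimension of the span

By (4), $|\mathcal Z|$ is at least the dimension of the span of the distributions $P(Y|x)$. This is the second criterion of Janzing et al. [2011]. It can be far weaker than Theorem 3, as the usual polynomial construction for neighborly polytopes shows. (Fiorini et al. [2013] give related bounds on the nonnegative rank for such polytopes.)

Let $\mathcal X=\{1,\dots,n\}$. Let $Y$ range over the $(k-1)$-element subsets $T\subseteq\mathcal X$ and one further symbol $*$. For a sufficiently small $\kappa>0$, put
$$p(T|x):=\kappa\prod_{i\in T}(x-i)^2,\qquad p(*|x):=1-\sum_Tp(T|x).$$
For distinct $x_1,\dots,x_k$, the value $T=\{x_2,\dots,x_k\}$ is possible under $x_1$ and impossible under $x_2,\dots,x_k$. So $P(Y|X)$ is $k$-wise pure, by Lemma 1(ii) applied to $Y$.

Every $p(y|x)$ is a polynomial in $x$ of degree at most $2k-2$. The span therefore has dimension at most $2k-1$, however large $n$ is. The pairwise bound (1) requires about $\log_2n$ latent states. For $k\ge C$ and $n\ge k^C$, Theorem 3 requires more than $1.6\,k^2\log n/\log k$.

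## 6 Discussion and Conclusion

We have shown that cover-free families describe exactly which latent ranges are compatible with $k$-wise purity, and we have improved the asymptotic bound on such families by a factor of $3.2$. The new step is Lemma 2, which converts optimal partial covers into a bound on pairwise inner products. Since cover-free families are the same objects as disjunct matrices, the bounds also apply to the number of tests in the corresponding nonadaptive group testing designs.

The results have three limits. First, the gain over (3) is in the constant and not in the order of growth. Random constructions give $(k-1)$-cover-free families of size $n$ on $O(k^2\log n)$ points [Erdős et al., 1985], and the remaining factor $\log k$ is still an open problem [Wengiel, 2026]. Second, we have not computed $C$, and we claim no improvement for small $k$. Third, we do not claim that $1.6$ is optimal. Any improvement of the constant $1/2$ in Lemma 5 would increase it.

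## References

A. Barg and D. Nogin. Spectral approach to linear programming bounds on codes. *Problems of Information Transmission*, 42(2):77–89, 2006.

A. D'yachkov and V. Rykov. Bounds on the length of disjunctive codes. *Problemy Peredachi Informatsii*, 18(3):7–13, 1982.

A. D'yachkov, I. Vorob'ev, N. Polyansky, and V. Shchukin. Bounds on the rate of disjunctive codes. *Problemy Peredachi Informatsii*, 50(1):31–63, 2014.

P. Erdős, P. Frankl, and Z. Füredi. Families of finite sets in which no set is covered by the union of $r$ others. *Israel Journal of Mathematics*, 51:79–89, 1985.

Y. Filmus and J. Ward. The power of local search: maximum coverage over a matroid. In *Proceedings STACS 2012*.

S. Finch. *Mathematical constants*. Cambridge University Press, 2003.

S. Fiorini, V. Kaibel, K. Pashkovich, and D. O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Mathematics*, 313(1):67–83, 2013.

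Z. Füredi. On $r$-cover-free families. *Journal of Combinatorial Theory, Series A*, 73(1):172–173, 1996.

Y. Hu and L. Zhang. A proof of the strong Erdős–Frankl–Füredi cover-free conjecture. arXiv:2610.24442, 2026.

X. Huang and H. Liu. The asymptotic Erdős–Frankl–Füredi cover-free conjecture. arXiv:2610.22021, 2026.

D. Janzing, E. Sgouritsa, O. Stegle, J. Peters, and B. Schölkopf. Detecting low-complexity unobserved causes. In *Proceedings UAI 2011*. arXiv:1202.3737.

S. Johnson. A new upper bound for error-correcting codes. *IRE Transactions on Information Theory*, 8(3):203–207, 1962.

G. Kabatiansky and V. Levenshtein. Bounds for packings on a sphere and in space. *Problems of Information Transmission*, 14(1):1–17, 1978.

W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4):363–377, 1964.

M. Kocaoglu, S. Shakkottai, A. Dimakis, C. Caramanis, and S. Vishwanath. Applications of common entropy for causal inference. arXiv:1807.10399, 2018.

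M. Ruszinkó. On the upper bound of the size of the $r$-cover-free families. *Journal of Combinatorial Theory, Series A*, 66(2):302–310, 1994.

I. Schoenberg. Positive definite functions on spheres. *Duke Mathematical Journal*, 9:96–108, 1942.

N. Wengiel. A phase diagram for inverse dispersion. arXiv:2612.14836, 2026.

B. Zjawin, E. Wolfe, and R. Spekkens. Restricted hidden cardinality constraints in causal models. arXiv:2109.05656, 2021.
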